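# Self-adaptive duality mappings for the split common null-point problem: the Hilbert-space residual rate in $L_p$ for $2\le p<\infty$

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the split common null-point problem for a bounded linear operator $T:L_p\to L_r$, where $2\le r\le p<\infty$ and a solution exists. The two maximal monotone operators are accessed through their metric resolvents, defined with the duality mapping $J_p$. The inertial self-adaptive algorithms of Promkam et al. have worst-case residual of order $N^{-1/p}$ after $N$ steps. We show that the exponent need not depend on $p$. Our first algorithm adapts the duality mapping at each point of the underlying measure space. It needs no knowledge of $\|T\|$, converges strongly, and has last-iterate residual $O(N^{-1/2})$. On the Lebesgue spaces over $[0,1]$, no deterministic method with bounded resolvent parameters has a better worst-case order. For subdifferentials, and hence for split feasibility, a second, inertial algorithm attains $O((\log N)^{1-2/p}/N)$. The constants depend on $p$ but not on the dimension.

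**Mathematics Subject Classification:** 47H05; 47J25; 46E30; 90C60

**Keywords:** Split common null-point problem; Metric resolvent; Self-adaptive algorithm; Strong convergence; Square function; Lower complexity bound

## 1 Introduction

Let $E$ and $F$ be real Banach spaces, let $A:E\to2^{E^*}$ and $B:F\to2^{F^*}$ be maximal monotone, and let $T:E\to F$ be bounded and linear. The *split common null-point problem* asks for a point of
$$\Omega:=A^{-1}0\cap T^{-1}(B^{-1}0).\tag{1.1}$$
Byrne et al. [1] introduced it in Hilbert spaces as an extension of the split feasibility problem [2]. Methods for Banach spaces were developed by Schöpfer et al. [18] for split feasibility, and by Suantai et al. [20] and Tang [22] for (1.1).

In 2023, Promkam et al. [16] treated $p$-uniformly convex and uniformly smooth spaces $E$, with $\ell_p$ for $p>2$ as the motivating example. Their two algorithms, one for each sign, are
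$$\begin{cases}J_pu_n=J_px_n\pm\theta_n(J_px_n-J_px_{n-1}),\qquad w_n=(I-Q_{\mu_n})Tu_n,\\ J_py_n=J_pu_n-\tau_nT^*J_pw_n,\\ J_px_{n+1}=(1-\alpha_n)J_pu_n+\alpha_nJ_p(J_p+\tau_nA)^{-1}J_py_n.\end{cases}\tag{1.2}$$
Here $Q_\mu$ is the metric resolvent of $B$, $0\le\theta_n\le\beta<1$ and $0<\alpha_n\le1$. The step sizes are computed without $\|T\|$, and satisfy $\tau_{n+1}\le\tau_n+s_n$ with $\sum s_n<\infty$. Weak convergence is proved when $J_p$ is weakly sequentially continuous, which excludes $L_p[0,1]$ for $p\ne2$.

The aim of the inertial terms is speed, so it is natural to ask how fast (1.1) can be solved when $p>2$. Summing the inequality of [16, Lemma 3.5] gives $\min_{n\le N}\|w_n\|=O(N^{-1/p})$. This exponent is sharp for (1.2), as Proposition 4.1 shows.

Complexity theory suggests that such a loss is the price of working in $L_p$. The exponent $1/p$ also appears for extragradient methods in $\ell_p$ [5]. For smooth convex minimization in $\ell_p$, the optimal order is $N^{-1-2/p}$ [8, 12]. Applied to squared distances, this gives the residual $N^{-1/2-1/p}$ for split feasibility. See [11, 15] for recent results on general smooth objectives in non-Euclidean norms. Sherman [19] overcame a related obstacle for $\ell_\infty$ regression, using the absolute values of the matrix entries.

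We prove that the loss is avoidable for (1.1). Let $E=L_p$ and $F=L_r$ with $2\le r\le p<\infty$, and let $\Omega\ne\emptyset$. Our contributions are the following.

1. Algorithm 1 converges strongly, with last-iterate residual at most $C_p(1+\|T\|)\operatorname{dist}(x_0,\Omega)N^{-1/2}$ (Theorem 3.4). Each step evaluates $T$, $T^*$ and the two metric resolvents once.
2. If $A$ and $B$ are subdifferentials, Algorithm 2 attains the residual order $(\log N)^{1-2/p}/N$ (Theorem 3.6).
3. On $L_p[0,1]$ and $L_r[0,1]$, the order $N^{-1/2}$ is optimal among deterministic methods with resolvent parameters in $(0,1]$ (Theorem 4.2). For the same spaces and methods, the order in item 2 is optimal up to the logarithm (Remark 4.3).

Unlike (1.2), our algorithms use the metric resolvent of $A$ and not its Bregman resolvent. This change does not account for the gain, since the slow example for (1.2) has $A=0$.

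Several ingredients are borrowed. Pointwise sums of squares come from AdaGrad [6], and the prediction of the next operator value comes from [17]. Their connection with martingale inequalities is studied in [7]. Algorithm 1 is anchored as in Halpern's iteration, and its energy is related to those in [4, 9]. Algorithm 2 obtains Nesterov's acceleration [14] by combining prediction and averaging, as in [10].

The main new step is Lemma 3.1. It bounds the accumulated squares in terms of a pointwise majorant of the residuals. We choose the averaging weights so that the energy of each algorithm supplies that majorant.

Section 2 collects elementary inequalities. Section 3 presents the algorithms and their analysis, Section 4 gives the lower bounds, and Section 5 concludes.

## 2 Preliminaries

Throughout, $2\le r\le p<\infty$, and $q$ and $r'$ are the conjugate exponents of $p$ and $r$. Function spaces are real and measures are $\sigma$-finite, so sequence spaces are included. We write $C_p$ for positive constants depending only on $p$.

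On $L_r$, the generalized duality mapping and the Bregman distance are
$$J_pw=\|w\|_r^{p-r}|w|^{r-2}w,\qquad D(w,w')=\tfrac1p\|w\|_r^p+\tfrac1q\|w'\|_r^p-\langle w,J_pw'\rangle.$$
They satisfy $D(w,w')+D(w',w)=\langle w-w',J_pw-J_pw'\rangle$. For a maximal monotone operator $B$ and $\mu>0$, the *metric resolvent* $Q_\mu y$ is the unique point such that
$$J_p(y-Q_\mu y)\in\mu BQ_\mu y$$
(see [3, 16]). We also use the Mazur map, normalized as
$$Mw=\|w\|_r^{(p-r)/2}|w|^{r/2-1}w\in L_2,\qquad\|Mw\|_2^2=\|w\|_r^p.$$

**Lemma 2.1** *Let $w,w'\in L_r$, $U=Mw$ and $U'=Mw'$.*

(i) *We have $\|U-U'\|_2^2\le4pD(w,w')$.*

(ii) *If $|U|,|U'|\le\Theta\in L_2$, then there is $h\ge0$ with $\|h\|_2\le3\|U-U'\|_2$ and*
$$|J_pw-J_pw'|\le\|\Theta\|_2^{2/r-2/p}\,\Theta^{1-2/r}h\quad\text{a.e.}$$

*Proof* (i) For $t\ge2$ and $a,b\ge0$, the weighted arithmetic–geometric mean inequality gives $ab^{t-1}\le\frac2t(ab)^{t/2}+(1-\frac2t)b^t$. Equivalently,
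$$\tfrac1ta^t+(1-\tfrac1t)b^t-ab^{t-1}\ge\tfrac1t(a^{t/2}-b^{t/2})^2.\tag{2.1}$$
Write $w=au$ and $w'=bu'$, with $a,b\ge0$ and unit vectors $u,u'$. Pointwise,
$$\tfrac1r|u|^r+\tfrac1{r'}|u'|^r-u|u'|^{r-2}u'\ge\tfrac1{2r}(Mu-Mu')^2.$$
Where $uu'\ge0$, this follows from (2.1). Elsewhere it holds because the left side is at least $(|u|^r+|u'|^r)/r$. Integrating, and using (2.1) with $t=p$, we obtain
$$D(w,w')\ge\tfrac1p(a^{p/2}-b^{p/2})^2+\tfrac1{2r}ab^{p-1}\|Mu-Mu'\|_2^2.$$
Since $\|U-U'\|_2\le|a^{p/2}-b^{p/2}|+\min\{a,b\}^{p/2}\|Mu-Mu'\|_2$, part (i) follows.

(ii) Put $e=2/r-2/p\in[0,1)$. Then $J_pw=\|U\|_2^e|U|^{1-2/r}U$. We may assume that $U\ne0$ and $t:=\|U'\|_2/\|U\|_2\le1$. The mean value theorem and the inequality $1-t^e\le1-t$ give
$$|J_pw-J_pw'|\le\|U\|_2^e\,\Theta^{1-2/r}\big(2|U-U'|+(1-t)|U'|\big).$$
Let $h$ be the last factor. Its norm is as claimed, because $(1-t)\|U'\|_2\le\|U\|_2-\|U'\|_2$. □

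The next lemma is a form of the classical Marcinkiewicz–Zygmund inequality.

**Lemma 2.2** *If $T:L_p\to L_r$ is bounded and $f_1,\dots,f_N\in L_{r'}$, then*
$$\Big\|\Big(\sum|T^*f_n|^2\Big)^{1/2}\Big\|_q\le\sqrt2\,\|T\|\,\Big\|\Big(\sum|f_n|^2\Big)^{1/2}\Big\|_{r'}.$$

*Proof* Let $\epsilon_n$ be independent uniform signs. Khintchine's inequality [21] states that $(\sum t_n^2)^{1/2}\le\sqrt2\,\mathbb E|\sum\epsilon_nt_n|$ for real $t_n$. As $q\le r'$, the left side is therefore at most
$$\sqrt2\Big(\mathbb E\Big\|T^*\sum\epsilon_nf_n\Big\|_q^q\Big)^{1/q}\le\sqrt2\|T\|\Big(\mathbb E\Big\|\sum\epsilon_nf_n\Big\|_{r'}^{r'}\Big)^{1/r'}.$$
Finally, $\mathbb E|\sum\epsilon_nf_n|^{r'}\le(\sum f_n^2)^{r'/2}$ pointwise, because $r'\le2$. □

For a function $\sigma\ge0$ with $\int\sigma^{q/2}<\infty$ and for $S\in L_q$, define
$$\Phi_\sigma(S)=\frac1q\int(S^2+\sigma)^{q/2},\qquad\mathcal J_\sigma S=(S^2+\sigma)^{q/2-1}S,$$
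where $\mathcal J_\sigma S=0$ on $\{S=0\}$. The functional $\Phi_\sigma$ is even and convex, with gradient $\mathcal J_\sigma:L_q\to L_p$. For $\sigma=0$, this gradient is the inverse of the duality mapping $J_p$ of $L_p$.

**Lemma 2.3** *For all $S,d\in L_q$,*
$$\Phi_{\sigma+d^2}(S+d)\le\Phi_\sigma(S)+\langle\mathcal J_\sigma S,d\rangle+9\int\big[(\sigma+d^2)^{q/2}-\sigma^{q/2}\big].$$

*Proof* We argue at a point where $d\ne0$. Put $a=(S^2+\sigma)^{1/2}$, $b=(\sigma+d^2)^{1/2}$ and
$$\eta=\tfrac1q(a^2+2Sd+2d^2)^{q/2}-\tfrac1qa^q-(\mathcal J_\sigma S)d.$$
If $|d|\le a$, then $b^2\le2a^2$, and concavity of $t^{q/2}$ gives $\eta\le a^{q-2}d^2$. If $|d|>a$, then $b^2\le2d^2$, and subadditivity gives $\eta\le(2^q/q+1)|d|^q\le3|d|^q$.

In both cases $\eta\le3\sqrt2\,b^{q-2}d^2$. Concavity also gives $b^q-\sigma^{q/2}\ge\frac12b^{q-2}d^2$. Since $6\sqrt2<9$, integration proves the lemma. □

Since $\Phi_\sigma\ge\frac1q\|\cdot\|_q^q$, the Fenchel conjugate of $\tau\Phi_\sigma$ satisfies
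$$(\tau\Phi_\sigma)^*(x)\le\tfrac1p\tau^{1-p}\|x\|_p^p\qquad(\tau>0).\tag{2.2}$$

Our last tool is a chaining estimate of Rademacher–Menshov type.

**Lemma 2.4** *For $1\le m\le N$ and real numbers $v_m,\dots,v_N$,*
$$(v_m-v_N)^2\le8(1+\log N)H,\qquad H:=\sum_{m\le k<n\le N}\frac{(v_n-v_k)^2}{(n-k)^2}.$$

*Proof* Choose integer intervals $\{m\}=I_0\subset\dots\subset I_t=\{m,\dots,N\}$ with $|I_{i+1}|\le2|I_i|$ and $t\le2(1+\log N)$. Let $\bar v_i$ be the mean of $v$ on $I_i$. Then
$$\bar v_{i+1}-\bar v_i=\frac1{|I_i||I_{i+1}|}\sum_{k\in I_i,\ n\in I_{i+1}\setminus I_i}(v_n-v_k).$$
There are at most $|I_i|^2$ terms, and $n-k\le|I_{i+1}|$ in each. By the Cauchy–Schwarz inequality, $(\bar v_{i+1}-\bar v_i)^2$ is at most the part of $H$ indexed by these pairs. Different $i$ use disjoint sets of pairs, so $|v_m-\bar v_t|\le\sqrt{tH}$. By symmetry, $|v_N-\bar v_t|\le\sqrt{tH}$. □

## 3 Main results

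We work under the following assumptions.

- **(A1)** $E=L_p(X)$ and $F=L_r(Y)$, where $2\le r\le p<\infty$.
- **(A2)** $A:E\to2^{E^*}$ and $B:F\to2^{F^*}$ are maximal monotone.
- **(A3)** $T:E\to F$ is bounded and linear.
- **(A4)** $R$ and $Q$ are the metric resolvents of $A$ and $B$ with parameter $1$.
- **(A5)** $\Omega\ne\emptyset$.

Other fixed resolvent parameters are covered by rescaling $A$ and $B$. For $x\in E$, put
$$\begin{aligned}\rho(x)&=\big(\|x-Rx\|^p+\|Tx-QTx\|^p\big)^{1/p},\\ G(x)&=J_p(x-Rx)+T^*J_p(Tx-QTx)\in L_q(X),\\ V(x)&=\big(M(x-Rx),\,M(Tx-QTx)\big)\in L_2(X\sqcup Y).\end{aligned}$$
We call $\rho$ the *residual*. It vanishes exactly on $\Omega$, and $\|V(x)\|_2^2=\rho(x)^p$.

Let $w=x-Rx$ and $w'=x'-Rx'$. Monotonicity of $A$ gives
$$\langle x-x',J_pw-J_pw'\rangle\ge\langle w-w',J_pw-J_pw'\rangle.$$
Adding the corresponding inequality for $B$ and using Lemma 2.1(i), we get
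$$\|V(x)-V(x')\|_2^2\le2p\langle x-x',G(x)-G(x')\rangle.\tag{3.1}$$
The same two inequalities with $x'=v\in\Omega$ give
$$\rho(x)^p\le\langle x-v,G(x)\rangle.\tag{3.2}$$

Both algorithms rest on the following estimate.

**Lemma 3.1** *Consider finitely many $x_n,x_n'\in E$ and $a_n,b_n>0$. Suppose that $W\in L_1(X\sqcup Y)$ satisfies $b_nV(x_n)^2\le W$ and $b_nV(x_n')^2\le W$ for all $n$. Then*
$$\Big\|\Big(\sum a_n^2|G(x_n)-G(x_n')|^2\Big)^{1/2}\Big\|_q\le5(1+\|T\|)\|W\|_1^{\frac12-\frac1p}\Big(\sum a_n^2b_n^{\frac2p-1}\|V(x_n)-V(x_n')\|_2^2\Big)^{1/2}.$$

*Proof* Let $f_n=J_p(I-Q)Tx_n-J_p(I-Q)Tx_n'$. Lemma 2.1(ii), with $\Theta=(W/b_n)^{1/2}$ on $Y$, gives
$$|f_n|\le b_n^{\frac1p-\frac12}\|W\|_1^{\frac1r-\frac1p}\,W^{\frac12-\frac1r}h_n,\qquad\|h_n\|_2\le3\|V(x_n)-V(x_n')\|_2.$$
The factor $W^{1/2-1/r}$ does not depend on $n$. Since $\frac1{r'}=(\frac12-\frac1r)+\frac12$, Hölder's inequality yields
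$$\Big\|\Big(\sum a_n^2f_n^2\Big)^{1/2}\Big\|_{r'}\le\|W\|_1^{\frac12-\frac1p}\Big(\sum a_n^2b_n^{\frac2p-1}\|h_n\|_2^2\Big)^{1/2}.$$
Lemma 2.2 transfers this bound to the functions $T^*f_n$, at the cost of a factor $\sqrt2\|T\|$. The part of $G$ coming from $A$ satisfies the same bound, by the case $r=p$. The triangle inequality and $3+3\sqrt2\|T\|\le5(1+\|T\|)$ finish the proof. □

For the first algorithm, set $c_0=1$ and, for $n\ge1$,
$$\alpha_n=\frac p{n+p},\qquad c_n=\Big(1+\frac p{2n}\Big)c_{n-1},\qquad\gamma_n=\frac{2nc_n}p.$$
These numbers satisfy
$$(1-\alpha_n)c_n=\Big(1-\frac{\alpha_n}2\Big)c_{n-1},\qquad\frac1{\gamma_n}=\frac1{c_{n-1}}-\frac1{c_n},\qquad\Big(1+\frac np\Big)^{p/2}\le c_n\le(n+1)^{p/2}.\tag{3.3}$$
The upper bound follows from Bernoulli's inequality. For the lower bound, write $\log c_n=\int_0^{p/2}\sum_{k=1}^n(k+t)^{-1}dt$ and note that the integrand is at least $\log(1+n/p)$.

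**Algorithm 1** (Anchored algorithm with a self-adaptive duality mapping)

**Step 0.** Choose $x_0\in E$. Set $g_0=G(x_0)$, $\sigma_0=g_0^2$, $L=1$ and $n=0$.

**Step 1.** Put $\tau=L^{-q}$ and
$$\Sigma_n=\int\sigma_n^{q/2},\qquad\mathcal E_n=c_n\rho(x_n)^p+\sum_{k=1}^n\gamma_k\langle x_k-x_{k-1},g_k-g_{k-1}\rangle.$$
If $36\tau\Sigma_n\le\mathcal E_n$, accept $x_n$ and go to Step 2. Otherwise restart: double $L$, reset $n=0$ and repeat Step 1.

**Step 2.** Increase $n$ by one, compute
$$\begin{cases}z_n=x_0-\tau\mathcal J_{\sigma_{n-1}}(c_ng_{n-1}),\\ x_n=(1-\alpha_n)x_{n-1}+\alpha_nz_n,\\ g_n=G(x_n),\qquad\sigma_n=\sigma_{n-1}+c_n^2(g_n-g_{n-1})^2,\end{cases}$$
and go to Step 1.

The steps performed with one value of $L$ form a *run*. Note that $\sigma_n$ is a function on $X$, so each coordinate receives its own scaling.

Below, $\delta=\operatorname{dist}(x_0,\Omega)$ and $V_n=V(x_n)$. In the proofs we take $x_0=0$. This is achieved by replacing $A$ and $B$ with $A(\cdot+x_0)$ and $B(\cdot+Tx_0)$.

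**Lemma 3.2** *No restart occurs if $L\ge L^*:=360p^2(1+\|T\|)$. In particular, $L<2L^*$ at all times.*

*Proof* Fix an index $N$ of a run and put
$$W=c_NV_N^2+\sum_{k=1}^N\gamma_k(V_k-V_{k-1})^2.$$
By (3.1), $\|W\|_1\le2p\mathcal E_N$. For $0\le n\le N$, write $V_n=V_N-\sum_{k=n+1}^N(V_k-V_{k-1})$. The Cauchy–Schwarz inequality and (3.3) give the pointwise bound
$$V_n^2\le\Big(\frac1{c_N}+\sum_{k=n+1}^N\frac1{\gamma_k}\Big)W=\frac W{c_n}.$$

Apply Lemma 3.1 to the pairs $(x_n,x_{n-1})$ with $a_n=c_n$ and $b_n=c_{n-1}$, together with a pair $(x_0,v)$, $v\in\Omega$, with $a_0=b_0=1$. We have $\|V_0\|_2^2\le\|W\|_1$ and
$$c_n^2c_{n-1}^{2/p-1}\le pnc_n=\tfrac12p^2\gamma_n.$$
The last sum in Lemma 3.1 is thus at most $p^2\|W\|_1$. Hence
$$\Sigma_N^{1/q}\le5p(1+\|T\|)(2p\mathcal E_N)^{1/q},$$
which implies $36\Sigma_N\le(L^*)^q\mathcal E_N$. □

Within a run, let $h_n=(\tau\Phi_{\sigma_n})^*$. These functions are even and convex, and they decrease with $n$. Define
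$$P_n=c_n\langle x_n,g_n\rangle+\tau\Phi_{\sigma_n}(c_ng_n),\qquad\Gamma_n=P_n+h_n(x_n),\qquad\mathcal L_n=P_n+\Gamma_n.$$
The Fenchel–Young inequality and (3.2) show that
$$\Gamma_n\ge0,\qquad P_n\ge c_n\rho(x_n)^p-h_n(v)\quad(v\in\Omega).\tag{3.4}$$

**Lemma 3.3** *In every run, $\mathcal L_0\le18\tau\Sigma_0$, and for $n\ge1$,*
$$\mathcal L_n+\gamma_n\langle x_n-x_{n-1},g_n-g_{n-1}\rangle+\alpha_n\Gamma_{n-1}\le\mathcal L_{n-1}+18\tau(\Sigma_n-\Sigma_{n-1}).$$

*Proof* The first claim follows from $h_0(0)\le0$ and $P_0\le2\tau\Sigma_0$.

By the definition of $z_n$, we have the Fenchel equality
$$\tau\Phi_{\sigma_{n-1}}(c_ng_{n-1})=-c_n\langle z_n,g_{n-1}\rangle-h_{n-1}(z_n).$$
Lemma 2.3, with $S=c_ng_{n-1}$ and $d=c_n(g_n-g_{n-1})$, therefore gives
$$P_n\le c_n\langle x_n-z_n,g_n\rangle-h_{n-1}(z_n)+9\tau(\Sigma_n-\Sigma_{n-1}).$$
Now $x_n-z_n=(1-\alpha_n)(x_{n-1}-z_n)=-\frac np(x_n-x_{n-1})$. By (3.3),
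$$c_n\langle x_n-z_n,g_n\rangle=\Big(1-\frac{\alpha_n}2\Big)c_{n-1}\langle x_{n-1}-z_n,g_{n-1}\rangle-\frac{\gamma_n}2\langle x_n-x_{n-1},g_n-g_{n-1}\rangle.$$
The Fenchel–Young inequality gives $c_{n-1}\langle x_{n-1}-z_n,g_{n-1}\rangle\le P_{n-1}+h_{n-1}(z_n)$. Consequently,
$$2P_n+\gamma_n\langle x_n-x_{n-1},g_n-g_{n-1}\rangle\le(2-\alpha_n)P_{n-1}-\alpha_nh_{n-1}(z_n)+18\tau(\Sigma_n-\Sigma_{n-1}).$$
It remains to add $h_n(x_n)\le(1-\alpha_n)h_{n-1}(x_{n-1})+\alpha_nh_{n-1}(z_n)$. □

**Theorem 3.4** *Assume (A1)–(A5), and let $L^*=360p^2(1+\|T\|)$. Algorithm 1 restarts at most $\log_2(2L^*)$ times, and the following hold.*

(i) *Every accepted iterate satisfies*
$$\rho(x_n)\le2L^*\delta\sqrt{\frac p{n+p}}.$$

(ii) *For $\varepsilon>0$, a point with $\rho\le\varepsilon$ is found within $1+6p(L^*\delta/\varepsilon)^2$ evaluations of $G$, counting all runs.*

(iii) *In the final run, $\{x_n\}$ converges strongly to a point of $\Omega$, and $\rho(x_n)=o(n^{-1/2})$.*

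*Proof* The bound on the restarts follows from Lemma 3.2.

(i) Let $v\in\Omega$ have norm $\delta$. Summing Lemma 3.3 and using (3.4) and (2.2), we obtain
$$\mathcal E_n\le h_n(v)+18\tau\Sigma_n\le\tfrac1p(L\delta)^p+18\tau\Sigma_n.$$
If $x_n$ is accepted, it follows that
$$c_n\rho(x_n)^p\le\mathcal E_n\le(L\delta)^p.\tag{3.5}$$
Now apply (3.3) and $L<2L^*$.

(ii) Put $n_L=\lfloor p(L\delta/\varepsilon)^2\rfloor$. By (3.5), either the run with parameter $L$ ends at an index at most $n_L$, or $\rho(x_{n_L})\le\varepsilon$. The value $g_0$ is computed only once. The sum of $n_L$ over the powers of two below $2L^*$ is at most $6p(L^*\delta/\varepsilon)^2$.

(iii) In the final run, $\{\Sigma_n\}$ is bounded by the test in Step 1 and (3.5). Thus $\sigma_n\uparrow\sigma$ with $\int\sigma^{q/2}<\infty$. Put $h=(\tau\Phi_\sigma)^*$. Subadditivity of $t^{q/2}$ and dominated convergence give
$$h\le h_n\le h+\varepsilon_n,\qquad\varepsilon_n:=\frac\tau q\int(\sigma-\sigma_n)^{q/2}\to0.$$
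Likewise, $h$ differs from $\frac1p\tau^{1-p}\|\cdot\|^p$ by a bounded function. It is therefore continuous and coercive, and attains its minimum $h^\dagger$ over the closed convex set $\Omega$ at some $x^\dagger$. By (3.4),
$$\Gamma_n+c_n\rho(x_n)^p\le\mathcal L_n+h^\dagger+\varepsilon_n,\qquad h(x_n)\le\Gamma_n+h^\dagger+\varepsilon_n.\tag{3.6}$$

In particular, $\{\mathcal L_n\}$ is bounded below. Lemma 3.3 then shows that it converges and that $\sum\alpha_n\Gamma_{n-1}<\infty$. Since $\sum\alpha_n=\infty$, we have $\liminf\Gamma_n=0$.

By (3.6), $\{x_n\}$ is bounded. We have $\rho(x_n)\to0$, and the graphs of $A$ and $B$ are sequentially weak–strong closed. Hence all weak cluster points of $\{x_n\}$ lie in $\Omega$, and $\liminf h(x_n)\ge h^\dagger$.

Evaluate $\mathcal L_n=2\Gamma_n-h_n(x_n)$ along a subsequence on which $\Gamma_n\to0$. This gives $\lim\mathcal L_n\le-h^\dagger$. By (3.6), the whole sequence satisfies
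$$\Gamma_n\to0,\qquad c_n\rho(x_n)^p\to0,\qquad h(x_n)\to h^\dagger.$$
The second limit says that $\rho(x_n)=o(n^{-1/2})$.

Finally, choose $\zeta\in\partial h(x^\dagger)$ with $\langle v-x^\dagger,\zeta\rangle\ge0$ for all $v\in\Omega$. Then $x^\dagger=\tau\mathcal J_\sigma\zeta$, and Lemma 2.3 implies
$$\tau\Phi_\sigma(\zeta+d)\le\tau\Phi_\sigma(\zeta)+\langle x^\dagger,d\rangle+9\tau\|d\|_q^q\qquad(d\in L_q).$$
Taking conjugates, we find $c>0$ such that
$$c\|x_n-x^\dagger\|^p\le h(x_n)-h^\dagger-\langle x_n-x^\dagger,\zeta\rangle.$$
The right side has nonpositive upper limit, because the weak cluster points lie in $\Omega$. Thus $x_n\to x^\dagger$. □

**Remark 3.5** Weak sequential continuity of $J_p$ is not assumed, so Theorem 3.4 applies to $L_p[0,1]$. The algorithm stores a fixed number of vectors and needs neither $\|T\|$ nor $\delta$.

We turn to the split minimization problem. Suppose that $A=\partial\varphi$ and $B=\partial\psi$, where $\varphi$ and $\psi$ are proper, convex and lower semicontinuous. The next algorithm links each iterate to all its predecessors. These links provide the majorant required by Lemma 3.1.

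**Algorithm 2** (Multistep inertial algorithm with a self-adaptive duality mapping)

**Step 0.** Choose $x_0\in E$ and set $L=N=1$.

**Step 1.** Put $\Lambda=1+\log N$, $\tau=(L\Lambda^{1-2/p})^{-q}$ and
$$\pi_j=\frac1{2\Lambda j^2}\ \ (2\le j\le N),\qquad\pi_1=1-\sum_{j=2}^N\pi_j,\qquad a_n=n^p-\sum_{k=1}^{n-1}\pi_{n-k}k^p.$$

**Step 2.** Set $g_0=S_0=\sigma_0=0$. For $n=1,\dots,N$, compute
$$\begin{cases}z_n=x_0-\tau\mathcal J_{\sigma_{n-1}}(S_{n-1}+a_ng_{n-1}),\\ x_n=n^{-p}\big(a_nz_n+\sum_{k=1}^{n-1}\pi_{n-k}k^px_k\big),\\ g_n=G(x_n),\quad S_n=S_{n-1}+a_ng_n,\quad\sigma_n=\sigma_{n-1}+a_n^2(g_n-g_{n-1})^2.\end{cases}$$

**Step 3.** With $V_n=V(x_n)$ and $\Sigma_n=\int\sigma_n^{q/2}$, put
$$U=N^pV_N^2+\sum_{1\le k<n\le N}\pi_{n-k}k^p(V_n-V_k)^2.$$
If $72p\tau\Sigma_N\le\|U\|_1$, output $x_N$. Otherwise double $L$. In both cases, double $N$ and go to Step 1.

**Theorem 3.6** *Assume (A1)–(A5), with $A=\partial\varphi$ and $B=\partial\psi$ as above. For all but at most $\log_2(C_p(1+\|T\|))$ of the values $N=1,2,4,\dots$, Algorithm 2 produces an output. Every output satisfies*
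$$\rho(x_N)\le C_p(1+\|T\|)\,\delta\,\frac{(1+\log N)^{1-2/p}}N,$$
*and is obtained with fewer than $2N$ evaluations of $G$ in total.*

*Proof* We have $\pi_1\ge\frac12$ and $\sum j\pi_j\le\frac32$. Hence
$$0<a_n=\sum_{j=1}^N\pi_j\big(n^p-\max\{n-j,0\}^p\big)\le\tfrac32pn^{p-1},\qquad a_1=1.\tag{3.7}$$

We first bound the number of failed tests. Since $j^{-2}\le2\Lambda\pi_j$ for $1\le j\le N$, Lemma 2.4 gives the pointwise estimate
$$m^pV_m^2\le2N^pV_N^2+2m^p(V_m-V_N)^2\le32\Lambda^2U=:W\qquad(1\le m\le N).$$
Telescoping along consecutive indices also gives
$$V_1^2\le\Big(N^{-p}+\sum_{k<N}\frac1{\pi_1k^p}\Big)U\le5U.$$

Apply Lemma 3.1 to a pair $(x_1,v)$, $v\in\Omega$, with $b_1=1$, and to the pairs $(x_n,x_{n-1})$ with $b_n=(n-1)^p$ for $n\ge2$. By (3.7), $a_n^2b_n^{2/p-1}\le C_p\pi_1(n-1)^p$ for $n\ge2$. The last sum in that lemma is therefore at most $C_p\|U\|_1$, and
$$\Sigma_N^{1/q}\le C_p(1+\|T\|)\Lambda^{1-2/p}\|U\|_1^{1/q}.$$
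Thus the test succeeds whenever $L\ge C_p(1+\|T\|)$. This bounds both $L$ and the number of failures.

Next we estimate the residual of an output. Define
$$\mathcal F(x)=\varphi(Rx)+\psi(QTx)+\tfrac1p\rho(x)^p-\min\varphi-\min\psi.$$
Then $\mathcal F\ge\rho^p/p$, and $\mathcal F=0$ on $\Omega$. For $w=x-Rx$ and $w'=x'-Rx'$, the subgradient inequality gives
$$\varphi(Rx')+\tfrac1p\|w'\|^p\ge\varphi(Rx)+\tfrac1p\|w\|^p+\langle x'-x,J_pw\rangle+D(w',w).$$
Adding the analogous inequality for $\psi$ and using Lemma 2.1(i), we get
$$\mathcal F(x')\ge\mathcal F(x)+\langle x'-x,G(x)\rangle+\tfrac1{4p}\|V(x')-V(x)\|_2^2.\tag{3.8}$$

Let $v\in\Omega$ have norm $\delta$. Step 2 implies
$$a_n(z_n-v)=a_n(x_n-v)+\sum_{k=1}^{n-1}\pi_{n-k}k^p(x_n-x_k).$$
Pairing with $g_n$ and applying (3.8) to each term yields
$$a_n\langle z_n-v,g_n\rangle\ge n^p\mathcal F(x_n)-\sum_{k=1}^{n-1}\pi_{n-k}k^p\Big(\mathcal F(x_k)-\tfrac1{4p}\|V_n-V_k\|_2^2\Big).$$
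We sum over $n$. Since $\sum\pi_j=1$ and $\mathcal F\ge\rho^p/p\ge0$,
$$\sum_{n=1}^Na_n\langle z_n-v,g_n\rangle\ge\tfrac1{4p}\|U\|_1.\tag{3.9}$$

For an upper bound, apply Lemma 2.3 at $S=S_{n-1}+a_ng_{n-1}$, and then use convexity of $\Phi_{\sigma_{n-1}}$ at the same point. This gives
$$\tau\Phi_{\sigma_n}(S_n)\le\tau\Phi_{\sigma_{n-1}}(S_{n-1})-a_n\langle z_n,g_n\rangle+9\tau(\Sigma_n-\Sigma_{n-1}).$$
Summing and using (2.2), we see that the left side of (3.9) is at most
$$-\langle v,S_N\rangle-\tau\Phi_{\sigma_N}(S_N)+9\tau\Sigma_N\le\tfrac1p(L\Lambda^{1-2/p}\delta)^p+9\tau\Sigma_N.$$
If the test succeeds, then $N^p\rho(x_N)^p\le\|U\|_1\le8(L\Lambda^{1-2/p}\delta)^p$. The number of evaluations is $1+2+4+\dots+N<2N$. □

For indicator functions, metric resolvents are metric projections. We obtain the following result for the split feasibility problem.

**Corollary 3.7** *Assume (A1) and (A3). Let $K_1\subset E$ and $K_2\subset F$ be closed and convex, with $\Omega=K_1\cap T^{-1}(K_2)\ne\emptyset$. The outputs of Algorithm 2 with $R=P_{K_1}$ and $Q=P_{K_2}$ satisfy*
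$$\operatorname{dist}(x_N,K_1)+\operatorname{dist}(Tx_N,K_2)\le C_p(1+\|T\|)\,\delta\,\frac{(1+\log N)^{1-2/p}}N.$$

## 4 Worst-case examples and lower bounds

We first show that the exponent $1/p$ cannot be improved for (1.2).

**Proposition 4.1** *Fix $\beta$, $\tau_1$ and $\{s_n\}$ in (1.2). There is $c>0$ with the following property. For every large $N$, some split feasibility problem in $\ell_p^2$ with $A=0$ and $\|T\|=\operatorname{dist}(0,\Omega)=1$ makes both versions of (1.2), started at $x_0=x_1=0$, satisfy*
$$\rho(x_n),\ \rho(u_n)\ge cN^{-1/p}\qquad(1\le n\le N).$$

*Proof* Put $\bar\tau=\tau_1+\sum s_n$ and $\eta=2^{1-p}/N$. Define $t>0$ by $2^{p-1}\bar\tau t^p=(1-\beta)\eta$, so that $t\le1$ for large $N$. Let $T=\operatorname{diag}(t,1)$, and let $B$ be the normal cone operator of $\{(t,0)\}$. Then $\Omega=\{(1,0)\}$.

The second coordinates of the iterates stay zero, so we regard the iterates as scalars. As long as $|u_n|\le1$,
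$$|J_px_{n+1}-J_px_n|\le\beta|J_px_n-J_px_{n-1}|+2^{p-1}\bar\tau t^p.$$
By induction, these increments are at most $\eta$, and $|J_px_n|,|J_pu_n|\le n\eta$ for $n\le N$. Thus $|x_n|,|u_n|\le\frac12$, and both residuals are at least $t/2$. □

The next bound applies to all deterministic methods. Its proof uses the classical device of a resisting oracle [13]. There is an additional difficulty for $p>2$: the resolvent acts like one with a larger parameter wherever the residual is small. We therefore use a separate chain of hidden directions for each scale of the residual.

**Theorem 4.2** *Let $E=L_p[0,1]$ and $F=L_r[0,1]$ with $2\le r\le p<\infty$, and let $A=0$. There is an operator $T$ with $\|T\|\le1$ for which the following holds. Suppose that a deterministic method knows $T$, makes $N\ge1$ adaptive queries*
$$(y,\mu)\mapsto Q_\mu y,\qquad y\in F,\quad0<\mu\le1,$$
*and returns $\hat x\in E$. Then there is a maximal monotone operator $B$ such that $\operatorname{dist}(0,\Omega)\le1$ and*
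$$\rho(\hat x)\ge\frac1{C_p\sqrt N}.$$

*Proof* **The operator $T$.** Let $\omega_0,\omega_1,\dots$ be independent standard Gaussian variables on $[0,1]$, and put $m_s=\|\omega_0\|_s$. Their closed span $H$ in $F^*$ is isometrically a Hilbert space, with orthonormal basis $e_l=\omega_l/m_{r'}$. Denote its inner product by $(\cdot,\cdot)$, and let $H'$ be the orthogonal complement of $e_0$. Differentiating $\frac1q\|\cdot\|^q$ within $H$ shows that
$$\langle J_p^{-1}b,u\rangle=\|b\|^{q-2}(b,u)\qquad(b,u\in H,\ b\ne0).\tag{4.1}$$
Define
$$Tx=m_r^{-1}\sum_{l\ge1}\Big(\int x\omega_l\Big)\omega_l.$$
Then $\|Tx\|_r\le\|x\|_2\le\|x\|_p$ and $\langle Tx,e_0\rangle=0$. Given $u=\sum_{l\ge1}a_le_l\in H'$, the function $v=m_rm_{r'}\sum a_l\omega_l$ satisfies
$$\|v\|_p\le m_p^2\|u\|,\qquad\langle Tv,b\rangle=(u,b)\quad(b\in H).\tag{4.2}$$

**The operator $B$.** Put $K=8^{p-2}$ and, for $i\ge0$,
$$t_i=8^{-(p-1)i},\qquad\kappa_i=4^it_{i+1}^{q-2},\qquad d_i=K(10-6\cdot2^{-i}).$$
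Then
$$\kappa_it_i=K2^{-i},\qquad4^it_i^{q-1}=2^{-i},\qquad d_{i+1}-d_i=3K2^{-i}.\tag{4.3}$$
Let $\{u_{ij}:i\ge0,\ 1\le j\le N+1\}$ be an orthonormal family in $H'$, to be chosen later. Set $f_{ij}=e_0+2^iu_{ij}$ and
$$Z_i=\Big\{\nu_i\in[0,\infty)^{N+1}:\sum_j\nu_{ij}\le t_i\Big\},\qquad Z=\prod_{i\ge0}Z_i.$$
For $\nu\in Z$ and $\bar y\in F$, define
$$b(\nu)=\sum_{i,j}\nu_{ij}f_{ij},\qquad\xi_{ij}=\langle\bar y,f_{ij}\rangle+d_i-\kappa_i\sum_l\operatorname{sgn}(j-l)\nu_{il}.$$
The series for $b$ converges uniformly, so $b$ is continuous on the compact product $Z$. Pairing with $e_0$ shows that $\|b(\nu)\|\ge\sum_{i,j}\nu_{ij}$.

Call $(\bar y,\nu)$ *admissible* if, for every $i$, the vector $\nu_i$ maximizes $\nu'\mapsto\sum_j\xi_{ij}\nu_j'$ over $Z_i$. An admissible pair has two properties:

- (a) if $\nu_{ij}>0$, then $\xi_{ij}=\max_l\xi_{il}\ge0$;
- (b) if $\xi_{ij}>0$ for some $j$, then $\sum_l\nu_{il}=t_i$.

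The pairs $(\bar y,b(\nu))$ with $(\bar y,\nu)$ admissible form a monotone set. Indeed, for two admissible pairs,
$$0\le\sum_j(\xi_{ij}-\xi_{ij}')(\nu_{ij}-\nu_{ij}')=\Big\langle\bar y-\bar y',\sum_j(\nu_{ij}-\nu_{ij}')f_{ij}\Big\rangle,$$
because the sign matrix is skew-symmetric. It remains to sum over $i$. Let $B$ be a maximal monotone extension of this set.

Given a query $(y,\mu)$, put $\bar y(\nu)=y-J_p^{-1}(\mu b(\nu))$. The resulting numbers $\xi_{ij}$ are continuous in $\nu$. The map sending $\nu$ to the product of the sets of maximizers therefore has closed graph and nonempty convex values. By the Kakutani–Fan–Glicksberg theorem, it has a fixed point $\nu\in Z$. For this $\nu$, the pair $(\bar y(\nu),\nu)$ is admissible, and $Q_\mu y=\bar y(\nu)$.

Apply (4.2) with $u=-10K\sum_{i,j}2^{-i}u_{ij}$. Then $\langle Tv,f_{ij}\rangle=-10K\le-d_i$, so $(Tv,0)$ is admissible. Thus $v\in\Omega$, and
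$$\|v\|\le\Delta:=12Km_p^2\sqrt{N+1}.$$

**A query reveals at most one new direction in each chain.** Suppose that $\langle y,u_{ij}\rangle=0$ for all $i$ and all $j\ge k$. We claim that the corresponding $\nu$ satisfies $\nu_{ij}=0$ for all $i$ and all $j>k$.

Assume instead that $\nu_{ij}>0$ for some $i$ and some $j>k$. Put
$$\lambda=\mu^{q-1}\|b(\nu)\|^{q-2},\qquad\eta=\langle Q_\mu y,e_0\rangle.$$
By (4.1), for all $i'$ and all $j'\ge k$,
$$\xi_{i'j'}=\eta+d_{i'}-4^{i'}\lambda\nu_{i'j'}-\kappa_{i'}\sum_l\operatorname{sgn}(j'-l)\nu_{i'l}.\tag{4.4}$$
Property (a) and (4.3) give $\eta+d_i\ge-K2^{-i}$. Moreover, $\lambda\nu_{i+1,k}\le t_{i+1}^{q-1}$, since $\|b(\nu)\|\ge\nu_{i+1,k}$ and $q\le2$. Hence
$$\xi_{i+1,k}\ge-K2^{-i}+3K2^{-i}-2^{-i-1}-K2^{-i-1}>0.$$
By (b), $\|b(\nu)\|\ge t_{i+1}$, and so $4^i\lambda\le\kappa_i$. Now (4.4) yields
$$\xi_{ik}-\xi_{ij}\ge4^i\lambda(\nu_{ij}-\nu_{ik})+\kappa_i(\nu_{ij}+\nu_{ik})>0.$$
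This contradicts (a) and proves the claim.

**Choice of the directions.** Split $H'$ into mutually orthogonal infinite-dimensional subspaces $H_i$. After the $k$th query $y_k$, choose for each $i$ a unit vector $u_{ik}\in H_i$ that is orthogonal to $u_{i1},\dots,u_{i,k-1}$ and is annihilated by $y_1,\dots,y_k$.

By (4.1), the conditions on $\nu$ involve only $\mu$, the numbers $\langle y_k,f_{ij}\rangle$ and the fixed inner products of the $f_{ij}$. None of these depends on later choices. By the claim, $b(\nu)$ involves only directions already chosen. The answer to the $k$th query is thus determined at this stage.

Choose the last directions in the same way, with $y_{N+1}=T\hat x$ and $\mu=1$. Then $\langle T\hat x,f_{0,N+1}\rangle=0$. Suppose that $\rho(\hat x)=\|b(\nu)\|^{q-1}<1$. Since $\|f_{0,N+1}\|=\sqrt2$,
$$\xi_{0,N+1}\ge-\sqrt2+4K-K>0.$$
Property (b) forces $\|b(\nu)\|\ge t_0=1$, a contradiction. Hence $\rho(\hat x)\ge1$.

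**Normalization.** The operator $y\mapsto\Delta^{1-p}B(\Delta y)$ has resolvents $y\mapsto\Delta^{-1}Q_\mu(\Delta y)$, and $\Delta$ does not depend on the method. Applying the construction to the rescaled method gives a solution of norm at most $1$ and a residual at least $1/\Delta$. □

**Remark 4.3** Nemirovsky [13] proved the following. For every deterministic method using $N$ products with an operator $T_0$ on $\ell_2$ and its adjoint, there is an equation $T_0x=y$ with $\|T_0\|\le1$ and a solution of norm at most $1$ on which the residual is at least $c/N$. Here $c>0$ is absolute.

Put $\Pi x=(\int x\omega_l)_l$ and $\iota(a_l)=m_r^{-1}\sum a_l\omega_l$. Then $\iota$ is an isometry into $L_r[0,1]$. Take $T=\iota T_0\Pi$, $K_1=L_p[0,1]$ and $K_2=\{\iota y\}$. This split feasibility problem has $\|T\|\le1$ and a solution of norm at most $m_p$. Each evaluation of $T$ or $T^*$ can be simulated by one product with $T_0$ or $T_0^*$.

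When these evaluations are counted, Corollary 3.7 is therefore optimal for deterministic methods on these spaces, up to the factor $C_p(1+\log N)^{1-2/p}$.

## 5 Conclusions

For $2\le r\le p<\infty$, a consistent split common null-point problem from $L_p$ to $L_r$ can be solved with metric resolvents at the residual order $N^{-1/2}$, with strong convergence and without knowledge of the operator norm. Over $[0,1]$, this is the exact worst-case order for deterministic methods with bounded resolvent parameters. Thus accuracy $\varepsilon$ costs of the order of $\varepsilon^{-2}$ evaluations, whereas (1.2) can require of the order of $\varepsilon^{-p}$. For split minimization and split feasibility, multistep inertia gives the order $1/N$ up to a logarithmic factor.

Our analysis does not cover $r>p$, or the case where a general operator $A$ is available only through its Bregman resolvent. Algorithm 2 stores its past iterates, and we have proved only a residual estimate for it. We do not know whether its logarithmic factor is necessary.
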